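\documentclass[aps,pre,onecolumn,notitlepage,amsmath,amssymb]{revtex4-1}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Cor}{\mathrm{Cor}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\pf}{\noindent\textit{Proof.} }
\newcommand{\epf}{\hfill$\square$\medskip}

\begin{document}

\title{Maximal correlation between the spike trains of phase oscillators driven by weak correlated noise}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
The correlation that two neurons inherit from a shared input depends on which statistic of their spike trains is measured. We find the largest value that any statistic can reach at weak noise. The setting is a pair of identical, uncoupled phase oscillators whose phase resetting curve is smooth and vanishes at the spike, driven by white noises with a fixed correlation $0<c<1$. We maximize the correlation over all square-integrable functions of the two complete spike trains, and then let the noise amplitude tend to zero. We prove that the limit is the peak of an explicit coherence function, so that in this limit no nonlinear readout improves on linear filtering. If the phase resetting curve does not change sign, the spike count over a long window is optimal. For the sinusoidal type II curve, the optimal filters are tuned strictly between zero and the firing frequency, and they beat both the long-window count and every count over less than one period. Even so, for every $c$ they fall short of the long-window count of the type I curve $1-\cos\theta$. A key step is to show that, as the noise vanishes, the whole past of one spike train becomes useless for predicting the current phase difference.
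\end{abstract}

\maketitle

Neurons with overlapping inputs fire in a correlated way, and this correlation limits how much a downstream circuit can gain by pooling them \cite{zohary}. It is usually measured by counting spikes in a window \cite{rocha}. A circuit need not count, however. It may respond to short intervals, to a rhythm, or to a long pattern of spikes, and each such readout has its own correlation coefficient.

For neural oscillators the choice of readout can decide which of two cell types looks more correlated. Type I oscillators have a phase resetting curve (PRC) of one sign, while the PRC of a type II oscillator takes both signs. Under weak shared noise, the standard type II model keeps its phase difference more tightly concentrated than the standard type I model \cite{nakao,marella}. Barreiro, Shea-Brown and Thilo \cite{barreiro} found that the ranking is reversed for spike counts in long windows, and the comparison has since been made in a conductance-based model \cite{barreiro2}. Abouzeid and Ermentrout \cite{AE} obtained weak-noise formulas, for any input correlation, for the count correlation in very long windows and in windows shorter than a period. Linear response theory gives frequency-resolved results for weak common input \cite{barreiro,vilela}, and the frequencies that an oscillator encodes have been related to its PRC \cite{schleimer}.

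All of this work fixes the form of the readout in advance. Here we ask what the best readout is. Is it one of the two extremes treated in \cite{AE}, or can some other function of the spike times recover more of the input correlation? And which type of oscillator wins when each is read in its own best way?

The quantity in question is the maximal correlation of Gebelein and R\'enyi \cite{gebelein,renyi}. For jointly Gaussian processes it is reached by linear functionals, by a theorem of Kolmogorov and Rozanov \cite{KR}. For a sequence of independent pairs it reduces to a single pair \cite{wits}, and Chang and Chen \cite{chang} have computed it for two-dimensional L\'evy processes. Our spike trains belong to none of these classes. Even at weak noise, their intervals form a mixture of Gaussian pairs, whose correlation rises to the full input correlation whenever the phases happen to agree. A readout that could guess those moments from its own spikes might beat every filter. Moreover, maximal correlation is only lower semicontinuous under convergence in law \cite{chang}, so a weak-noise approximation of the dynamics gives no upper bound.

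We prove that linear filters are nevertheless optimal in the weak-noise limit, for identical phase oscillators with white noise input, and we compute the optimum. Section \ref{sec:model} describes the model and states the theorem. Section \ref{sec:blind} shows that a cell cannot guess the phase difference from its own spikes. Section \ref{sec:linear} treats filters and recovers the two formulas of \cite{AE} from one coherence function. Section \ref{sec:upper} bounds all other readouts, and Section \ref{sec:types} compares type I with type II.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Noisy oscillators and their readouts}
\label{sec:model}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

Let the PRC $\Delta$ be smooth and $2\pi$-periodic, with $\Delta(0)=0$, and scale it so that $\int_0^{2\pi}\Delta^2=1$. We study the Stratonovich equations
\begin{equation}
\begin{gathered}
d\theta_i=dt+\sigma\Delta(\theta_i)\circ dW_i,\qquad i=1,2,\\
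W_1=\sqrt c\,W_C+\sqrt{1-c}\,W_A,\qquad W_2=\sqrt c\,W_C+\sqrt{1-c}\,W_B,
\end{gathered}
\label{eq:model}
\end{equation}
where $W_A,W_B,W_C$ are independent Brownian motions and $0<c<1$. Both $\Delta$ and $c$ are fixed, and limits refer to $\sigma\to0$ unless we say otherwise. The It\^o drift is $1+\sigma^2b(\theta_i)$ with $b=\Delta\Delta'/2$. We take $\sigma>0$ so small that this drift is at least $1/2$.

The pair of phases has a unique equilibrium on the torus. To see this, pick $\theta^*$ with $\Delta(\theta^*)\ne0$. Since $c<1$, the two inputs can be controlled separately. Let each phase run freely to $\theta^*$, and then hold it there with a constant input. By the support theorem \cite{SV} and compactness, the pair lies in any given neighborhood of $(\theta^*,\theta^*)$ at time $2\pi$ with a probability that is bounded below over all starting points. The generator is elliptic near that point. Doeblin's condition follows, and with it exponential convergence to equilibrium in total variation.

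We work in equilibrium, for all $t\in\mathbb R$, and write $\mathcal F_t$ for the history of the phases and noise increments up to time $t$. An oscillator spikes when its phase crosses a multiple of $2\pi$. We label its spikes $\cdots<t_0\le0<t_1<\cdots$, and set
\[
I_k=t_{k+1}-t_k,\qquad \eta_k=(2\pi-I_k)/\sigma .
\]
Let $X=(t_k)_{k\le0}$ be its past spikes, written $X_1$ or $X_2$ when the oscillator matters. A \emph{readout} is any real square-integrable function of one complete spike train. Our object is
\begin{equation}
R_\sigma=\sup_{F,F'}\Cor[F(\theta_1),F'(\theta_2)],
\label{eq:R}
\end{equation}
where $F$ and $F'$ range over nonconstant readouts. They may depend on $\sigma$, use an unlimited stretch of time, and resolve spike times with unlimited precision.

To state the result, let $e_s(t)=\Delta(t-s)\mathbf 1_{[s,s+2\pi]}(t)$ be a single cycle of the PRC, starting at time $s$. Define
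\[
\gamma(s)=\int_{\mathbb R}e_0(t)e_s(t)\,dt,\qquad
h(\phi)=\sum_{j\in\mathbb Z}\gamma(\phi+2\pi j)=\int_0^{2\pi}\Delta(t)\Delta(t+\phi)\,dt .
\]
Put $G=1-ch$, and let $P$ be the periodic function proportional to $1/G$ with $\int_0^{2\pi}P=1$. This is the density of the phase difference found in \cite{nakao,marella}. Finally, define the coherence and its peak by
\begin{equation}
C(\omega)=c\int_{-2\pi}^{2\pi}P(s)\gamma(s)\cos(\omega s)\,ds,\qquad C^*=\max_{\omega\in\mathbb R}C(\omega).
\label{eq:C}
\end{equation}

\begin{theorem}\label{thm}
Under the assumptions above, $\lim_{\sigma\to0}R_\sigma=C^*$. Moreover, for each $\epsilon>0$ there is a smooth, compactly supported function $w$, independent of $\sigma$, such that the readout $\sum_kw(t_k)$, applied to both trains, has correlation greater than $C^*-\epsilon$ for all small $\sigma$.
\end{theorem}

Expanding $P$ in a Fourier series gives a second form of Eq.~(\ref{eq:C}):
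\begin{equation}
C(\omega)=c\sum_{n\in\mathbb Z}P_n\,p(\omega+n),\qquad
P_n=\int_0^{2\pi}P(\phi)\cos(n\phi)\,d\phi,\qquad
p(\omega)=\frac1{2\pi}\Big|\int_0^{2\pi}\Delta(t)e^{-i\omega t}dt\Big|^2 .
\label{eq:Cseries}
\end{equation}
Parseval's identity gives $\sum_np(\omega+n)=1$. Also $P_n\ge0$, because $1/G=\sum_kc^kh^k$ and $h$ has nonnegative Fourier coefficients. Thus $C$ is nonnegative. It is continuous and vanishes at infinity, so its maximum exists.

\subsection{The covariance form}

For square-integrable functionals of one phase path, write
\[
\Gamma(F,F')=\E[F(\theta_1)F'(\theta_2)],\qquad \Gamma(F)=\Gamma(F,F).
\]
This form is symmetric and invariant under time shifts. With $\|\cdot\|_q$ the $L^q$ norm and $\|\cdot\|=\|\cdot\|_2$, it satisfies
\begin{equation}
0\le\Gamma(F)\le\|F\|_{1+c}^2\le\|F\|^2 .
\label{eq:hyper}
\end{equation}
By density it is enough to check this for bounded $F$ depending on a bounded time interval. Start the two oscillators at time $-T$ from independent copies of the equilibrium phase. Given $W_C$, their paths are independent and identically distributed, which gives nonnegativity. For the next inequality we use Nelson's hypercontractivity theorem \cite{nelson}, in the form
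\[
|\E f(W_1)g(W_2)|\le\|f\|_{1+c}\|g\|_{1+c}.
\]
Apply it for fixed initial phases, average over these independent phases, and use Jensen's inequality. Letting $T\to\infty$ gives Eq.~(\ref{eq:hyper}).

It follows that $\Gamma^{1/2}$ is a seminorm, and that $R_\sigma$ is the supremum of $\Gamma(F)$ over readouts with $\E F=0$ and $\|F\|=1$. We will also need readouts $H$ with values in a separable Hilbert space, for which the product in $\Gamma$ becomes an inner product. Summing over coordinates gives
\begin{equation}
\Gamma(H)\le|\E H|^2+R_\sigma\,\E|H|^2 .
\label{eq:vector}
\end{equation}

\subsection{Interspike intervals}

Spike times are smooth functions of the noise path. This follows from the transformation of Doss and Sussmann \cite{doss}. Let $\Phi(u,y)$ solve $\partial_u\Phi=\Delta(\Phi)$ with $\Phi(0,y)=y$. For the input path $z=\sigma W_1$, with $z_0=0$, we have $\theta_1(t)=\Phi(z_t,Y_t)$, where
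\begin{equation}
\dot Y_t=1/\partial_y\Phi(z_t,Y_t)=1-z_t\Delta'(Y_t)+O(z_t^2),\qquad Y_0=\theta_1(0).
\label{eq:DS}
\end{equation}
The increasing map $\Phi(u,\cdot)$ fixes every multiple of $2\pi$. Hence the spikes are exactly the times at which $Y$ crosses these levels. Since $\dot Y>0$, each level is crossed once. By the strong Markov property, the intervals that follow a spike are independent, identically distributed, and independent of the history up to that spike.

For a cycle of length $I$ that starts at time zero,
\begin{equation}
\eta=\frac{2\pi-I}{\sigma}=\sigma\int_0^Ib(\theta_1)\,dt+\int_0^I\Delta(\theta_1)\,dW_1 .
\label{eq:eta}
\end{equation}
The event $I>t$ forces $\sigma\int_0^t\Delta(\theta_1)\,dW_1\le2\pi-t/2$. The exponential martingale inequality therefore gives $I$ an exponential tail, uniformly in small $\sigma$. By Eq.~(\ref{eq:eta}) and Burkholder's inequality, every moment of $\eta$ is bounded as $\sigma\to0$.

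Because a readout may depend on arbitrarily fine details of the intervals, we need their Gaussian limit in total variation.

\begin{lemma}\label{lem:local}
Fix $n$. Start oscillator 1 at phase $2\pi-a$, with $a\in[0,2\pi]$, and let $t_k$ be the time at which it reaches $2\pi k$. Put $s_k=a+2\pi(k-1)$ and $\zeta^a_k=\int e_{s_k}dW_C$ for $1\le k\le n$. Then, uniformly in $a$:

(i) $\eta_k-\int e_{s_k}dW_1\to0$ in probability;

(ii) the expected total variation distance between the law of $(\eta_1,\dots,\eta_n)$ given $W_C$ and the Gaussian law with mean $\sqrt c\,\zeta^a$ and covariance $(1-c)\,\mathrm{Id}$ tends to zero.
\end{lemma}

\pf Apply the implicit function theorem to Eq.~(\ref{eq:DS}). For $k\le n+1$ it shows that $t_k$ is a $C^1$ function of $a$ and of $z$, for $z$ near zero in the uniform norm on $[0,2\pi(n+2)]$. At $z=0$ we have $t_k=s_k$, and the derivative in the direction $W$ is
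\[
\int_0^{s_k}\Delta'(t-a)W(t)\,dt=-\int_0^{s_k}\Delta(t-a)\,dW(t).
\]
Hence the map $W_1\mapsto(\eta_k)_{k\le n}$ converges to the linear map $W_1\mapsto(\int e_{s_k}dW_1)_{k\le n}$. The convergence is in $C^1$, uniformly in $a$ and on bounded sets of paths. This proves (i).

For (ii) we freeze all but finitely many directions of the noise, as in the stratification method of \cite{DLS}. The $e_{s_k}$ are orthonormal, so $W_A(t)=W^\perp(t)+\sum_ky_k\int_0^te_{s_k}$, with $y$ a standard Gaussian vector independent of $W^\perp$. For fixed $W_C$ and $W^\perp$, the map $y\mapsto\eta$ converges in $C^1$ on every ball to $y\mapsto\sqrt c\,\zeta^a+\sqrt{1-c}\,y$. It is eventually injective on each ball, and the change of variables formula gives convergence of the image law in total variation. This is uniform in $a$ and over bounded sets of $(W_C,W^\perp)$. The norms of these paths are tight uniformly in $a$, so averaging proves (ii). \epf

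In equilibrium the interval $I_0$ has the length-biased law, and the origin is uniformly placed in it. From the past alone we can therefore predict the next spike time by
\[
a=\max(t_0+2\pi,\,0)\in[0,2\pi],
\]
written $a_i$ for oscillator $i$. Its law tends to the uniform law. It differs from $t_1$, and from $2\pi-\theta(0)$ with $\theta(0)\in[0,2\pi)$, by $o(1)$ in probability.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{The phase difference seen from one spike train}
\label{sec:blind}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

A cell that has fired early for many cycles might seem likely to be ahead of its partner. At weak noise this is not so: the density $P$ survives conditioning on the entire past of one train.

\begin{lemma}\label{lem:blind}
For every continuous periodic function $u$,
\[
\E\big[u(\theta_2(0)-\theta_1(0))\mid X_1\big]\longrightarrow\int_0^{2\pi}u(\phi)P(\phi)\,d\phi\qquad\text{in }L^2 .
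\]
\end{lemma}

\pf Sample the phase difference at the spikes of oscillator 1, that is, set $\phi_k=\theta_2(t_k)$ modulo $2\pi$. We first use the Palm law, which places a spike of oscillator 1 at the origin and makes $(\phi_k,I_k)$ a stationary sequence \cite{BB}. Given the history up to $t_k$, the pair $(I_k,\phi_{k+1})$ has a law of the form $\mu(dI)\,Q_I(\phi_k,d\phi)$. Here the interval law $\mu$ does not depend on $\phi_k$, since the oscillators are uncoupled. The conditional law $\lambda_k$ of $\phi_k$ given $(I_j)_{j<k}$ thus obeys $\lambda_{k+1}=\lambda_kQ_{I_k}$, with $I_k$ independent of $\lambda_k$. Consequently $m_\sigma=\E[\lambda_0\otimes\lambda_0]$ is invariant for the kernel
\[
\bar Q=\int Q_I\otimes Q_I\,\mu(dI).
\]
This kernel moves two phase differences $\phi,\phi'$ by increments $\delta,\delta'$ that are independent given $I$.

We compute the moments of these increments, uniformly in $\phi$ and $\phi'$. Over one cycle,
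\[
\frac\delta\sigma=-\eta+\sigma\int_0^Ib(\theta_2)\,dt+\int_0^I\Delta(\theta_2)\,dW_2 .
\]
As $\sigma\to0$ we have $I\to2\pi$, $\theta_1(t)\to t$ and $\theta_2(t)\to\phi+t$. Since $\int_0^{2\pi}b=0$, Eq.~(\ref{eq:eta}) and the moment bounds give
\[
\E\delta=o(\sigma^2),\qquad \E|\delta|^3=O(\sigma^3),\qquad \delta/\sigma=Z_\phi-\eta+o(1)\ \text{ in }L^2,
\]
where $Z_\phi=\int_0^{2\pi}\Delta(t+\phi)\,dW_2$. Put $Z=\int e_0\,dW_1$. The variables $Z$ and $Z_\phi$ are jointly Gaussian, with unit variance and covariance $ch(\phi)$. So $\E\delta^2=2\sigma^2G(\phi)+o(\sigma^2)$.

Since $Z_\phi$ depends only on $W_C$ and $W_B$, Lemma \ref{lem:local}(ii) with $a=0$ shows that the law of $(\eta,Z_\phi)$ tends to that of $(Z,Z_\phi)$ in total variation. Together with the moment bounds, this gives
\[
\sup_{|f|\le1}\big|\E[(Z_\phi-ch(\phi)\eta)f(\eta)]\big|\to0 .
\]
Thus $\E[Z_\phi\mid\eta]-ch(\phi)\eta$ tends to zero in $L^1$. It is bounded in $L^4$, so it also tends to zero in $L^2$. Hence $\E[\delta/\sigma\mid I]=-G(\phi)\eta+o(1)$ in $L^2$, and conditional independence yields
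\[
\E[\delta\delta']=\sigma^2G(\phi)G(\phi')+o(\sigma^2).
\]

By Taylor's formula, $\sigma^{-2}(\bar Qf-f)$ converges uniformly, for smooth $f$, to
\begin{equation}
\mathcal Lf=G(\phi)\,\partial_\phi^2f+G(\phi')\,\partial_{\phi'}^2f+G(\phi)G(\phi')\,\partial_\phi\partial_{\phi'}f .
\label{eq:L}
\end{equation}
Every weak limit $m$ of $m_\sigma$ therefore satisfies $\int\mathcal Lf\,dm=0$. The operator $\mathcal L$ is elliptic because $0<G<2$. Its kernel on the torus consists of the constants, so by the Fredholm alternative only one probability measure annihilates its range. Now $GP$ is constant, and so each term of Eq.~(\ref{eq:L}) integrates to zero against $P(\phi)P(\phi')$. Hence $m_\sigma\to P\otimes P$. The first two moments of $\int u\,d\lambda_0$ thus tend to $\int uP$ and its square, which means that $\int u\,d\lambda_0\to\int uP$ in $L^2$.

The equilibrium law is obtained from the Palm law by weighting with $I_0$ and placing the origin uniformly in that interval \cite{BB}. The variables $\phi_0$ and $(I_j)_{j<0}$ are jointly independent of $I_0$. Their law is therefore unchanged, and they are independent of $t_0$. So $\E[u(\phi_0)\mid X_1]=\int u\,d\lambda_0$ has the same limit in equilibrium. Finally, the phase difference changes by $o(1)$ in probability between $t_0$ and $0$. \epf

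We will use the lemma in the following form. If $v$ is a continuous function from $[0,2\pi]$ to a Hilbert space, then
\begin{equation}
\E[v(a_2)\mid X_1]-\int_0^{2\pi}P(a_1-a')\,v(a')\,da'\longrightarrow0\qquad\text{in }L^2 .
\label{eq:blind}
\end{equation}
For trigonometric polynomials this holds because $a_1-a_2=\theta_2(0)-\theta_1(0)+o(1)$ modulo $2\pi$. It extends to all $v$ by approximation in $L^2[0,2\pi]$, since each $a_i$ is asymptotically uniform. In particular, $(a_1,a_2)$ has the limiting density $P(a_1-a_2)/2\pi$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Correlation transfer through linear readouts}
\label{sec:linear}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

We now build filters whose correlation approaches $C(\omega)$. They are chosen to give no response to a perfectly periodic train, so that they see only the fluctuations of the intervals. Let $u\ne0$ be smooth with compact support in $(4\pi,L)$, and put $w(t)=u(t+2\pi)-u(t)$. Then
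\[
F:=\frac1\sigma\sum_kw(t_k)=\frac1\sigma\sum_{k\ge0}\big[u(t_k+2\pi)-u(t_{k+1})\big].
\]
The $k$th term on the right is at most $\|u'\|_\infty|\eta_k|\mathbf 1\{t_k\le L\}$ in size. For $k\ge1$, $\eta_k$ is independent of $t_k$, and
\begin{equation}
\Pr(t_k\le L)\le e^L(\E e^{-I})^{k-1}.
\label{eq:tail}
\end{equation}
The length-biased variable $\eta_0$ also has bounded moments. So $F$ is bounded in $L^4$. The term $k=0$ vanishes with probability tending to one. With $v(s)=u'(s+2\pi)$, Lemma \ref{lem:local}(i) now gives
\[
F=\sum_{k\ge1}v(s_k)\int e_{s_k}dW_i+o(1)\quad\text{in }L^2,\qquad s_k=a_i+2\pi(k-1),
\]
for oscillator $i$. We average over $(a_1,a_2)$ and join the sums over $k$ into integrals over the line. Since $C$ is the Fourier transform of $cP\gamma$, we obtain
\begin{equation}
\Cor[F(\theta_1),F(\theta_2)]\longrightarrow
\frac{\iint cP(s-s')\gamma(s-s')v(s)v(s')\,ds\,ds'}{\int v(s)^2\,ds}
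=\frac{\int C\,|\hat v|^2}{\int|\hat v|^2}.
\label{eq:filter}
\end{equation}
Take $u(t)=\chi(t/L)\cos(\omega t)$, where $\chi$ is a smooth bump supported in $(0,1)$. As $L\to\infty$ the weight $|\hat v|^2$ concentrates at $\pm\omega$, and the right side of Eq.~(\ref{eq:filter}) tends to $C(\omega)$. This proves the second assertion of Theorem \ref{thm} and the bound $\liminf R_\sigma\ge C^*$.

The two formulas of \cite{AE} involve $C$ only at integer frequencies. Indeed, $cPh=P-PG$ with $PG$ constant, so
\begin{equation}
C(0)=c\int_0^{2\pi}P(\phi)h(\phi)\,d\phi,\qquad C(n)=P_n\quad(n\in\mathbb Z,\ n\ne0).
\label{eq:integers}
\end{equation}
Let $\rho_\sigma(T)$ be the correlation of the spike counts in $[0,T]$. For fixed $0<T<2\pi$ the count is $\mathbf 1\{a\le T\}+o(1)$ in $L^2$, with Eq.~(\ref{eq:tail}) supplying uniform integrability. Expanding the indicator in a Fourier series gives
\begin{equation}
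\lim_{\sigma\to0}\rho_\sigma(T)=
\frac{\sum_{n\ge1}n^{-2}\sin^2(nT/2)\,C(n)}{\sum_{n\ge1}n^{-2}\sin^2(nT/2)} .
\label{eq:short}
\end{equation}

For long windows, $2\pi$ times the count differs by at most $2\pi$ from
\[
T+\sigma\int_0^T\Delta(\theta_i)\,dW_i+\sigma^2\int_0^Tb(\theta_i)\,dt .
\]
By exponential mixing, the covariances divided by $T$ converge as $T\to\infty$. The variance formula for regenerative processes \cite{smith} gives
\[
\lim_{T\to\infty}\frac1T\Var\int_0^Tb(\theta_i)\,dt
=\frac{\E\big[\int_0^I(b(\theta_i)-\bar b)\,dt\big]^2}{\E I}
\le4\|b\|_\infty^2\frac{\E I^2}{\E I}=O(1),
\]
where $\bar b$ is the equilibrium mean of $b$. So the stochastic integrals dominate as $\sigma\to0$. Their correlation is $c\,\E[\Delta(\theta_1)\Delta(\theta_2)]/\E[\Delta(\theta_1)^2]$, and therefore
\begin{equation}
\lim_{\sigma\to0}\lim_{T\to\infty}\rho_\sigma(T)=C(0).
\label{eq:long}
\end{equation}

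%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Arbitrary readouts}
\label{sec:upper}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

Let $R=\limsup_{\sigma\to0}R_\sigma$. We will show that
\begin{equation}
R\le\max(C^*,cR).
\label{eq:goal}
\end{equation}
Since $c<1$, this forces $R\le C^*$ and completes the proof of Theorem \ref{thm}.

The plan is to reduce any readout to a centered function of finitely many future intervals, with coefficients that depend on the past. The part of the coefficients that depends only on the current phase is bounded by a Gaussian computation, which gives $C^*$. The rest is itself a readout, and the future intervals cost it a factor $c$, which gives $cR$. Lemma \ref{lem:blind} prevents the two parts from reinforcing each other.

\subsection{Coefficients that depend only on the phase}

Fix $N$. Let $\mathbb G$ be the Hilbert space of mean-zero, square-integrable functions of a standard Gaussian vector in $\mathbb R^N$. Let $\mathbb W$ be the $L^2$ space of the common noise on $[0,\infty)$. We write $|\cdot|$ for the norm in either space. For $a\in[0,2\pi]$ define $M_a:\mathbb G\to\mathbb W$ by
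\[
M_af=\E_y\,f\big(\sqrt c\,\zeta^a+\sqrt{1-c}\,y\big),
\]
where the average is over a standard Gaussian vector $y$. On the orthonormal Hermite polynomials, Mehler's formula reads $M_a\mathrm{He}_\nu=c^{|\nu|/2}\mathrm{He}_\nu(\zeta^a)$. Hence
\begin{equation}
|M_af|^2=\sum_{\nu\ne0}c^{|\nu|}\hat f_\nu^{\,2}\le c\,|f|^2 ,
\label{eq:mehler}
\end{equation}
where $\hat f_\nu$ are the Hermite coefficients of $f$. Truncating the degree shows that $M_a$ is compact and is continuous in $a$ in operator norm.

For $f,g\in L^2([0,2\pi],da/2\pi;\mathbb G)$, with norm $\|\cdot\|$, put
\[
\Lambda(f,g)=\frac1{2\pi}\int_0^{2\pi}\!\!\int_0^{2\pi}P(a-a')\,\langle M_af(a),M_{a'}g(a')\rangle\,da\,da' .
\]

\begin{lemma}\label{lem:gauss}
$0\le\Lambda(f,f)\le C^*\|f\|^2$.
\end{lemma}

\pf Different Hermite degrees are mapped into orthogonal Wiener chaoses, so we may assume that $f(a)$ has pure degree $d\ge1$. Represent it by a symmetric array $f(a;k_1,\dots,k_d)$ whose squares sum to $|f(a)|^2$. Under the isometry between the $d$th chaos and the symmetric functions in $L^2(\mathbb R^d)$,
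\[
M_af(a)=c^{d/2}\sum_{k_1}e_{s_{k_1}}\otimes U(s_{k_1}),\qquad
U(s_{k_1})=\sum_{k_2,\dots,k_d}f(a;k_1,\dots,k_d)\,e_{s_{k_2}}\otimes\cdots\otimes e_{s_{k_d}} .
\]
Here $s_k=a+2\pi(k-1)$. Almost every $s\in[0,2\pi N]$ equals $s_k$ for exactly one pair $(a,k)$. So $U$ is a well-defined vector-valued function of $s$, which we extend by zero. Orthonormality gives $\int|U|^2ds=2\pi\|f\|^2$. Since $P$ is periodic,
\[
\Lambda(f,f)=\frac{c^{d-1}}{2\pi}\iint cP(s-s')\gamma(s-s')\,\langle U(s),U(s')\rangle\,ds\,ds' .
\]
By Plancherel's theorem this lies between $0$ and $c^{d-1}C^*\|f\|^2$. \epf

\subsection{Reduction to finitely many new intervals}

Let $X^+=(t_k)_{k\le1}$. Denote by $\mathcal N_n$ the class of readouts $F=f(X^+,\eta_1,\dots,\eta_n)$ with $\E[F\mid X^+]=0$. Let $R_{\sigma,n}$ be the supremum of $\Gamma(F)$ over $F\in\mathcal N_n$ with $\|F\|=1$. We claim that, for each fixed $n$,
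\begin{equation}
R_\sigma^{1/2}\le R_{\sigma,n}^{1/2}+4n^{-1/2}+o(1).
\label{eq:localize}
\end{equation}

Take a readout with $\E F=0$ and $\|F\|=1$. As in \cite{chang}, we decompose it into martingale increments. The martingale $F_t=\E[F(\theta_1)\mid\mathcal F_t]$ is a functional of $\theta_1$ alone, and the same functional of $\theta_2$ equals $\E[F(\theta_2)\mid\mathcal F_t]$. Its increments over disjoint deterministic intervals are therefore orthogonal for $\Gamma$. Also $F_t\to F$ as $t\to\infty$, and mixing gives $F_t\to0$ as $t\to-\infty$. On any grid $x_j=x+\pi nj$ we thus have
\[
\Gamma(F)=\sum_j\Gamma(F_{x_{j+1}}-F_{x_j}).
\]
Averaging over $x\in[0,\pi n]$ shows that we can choose the grid so that
\begin{equation}
\sum_j\|F_{x_j+4\pi}-F_{x_j}\|^2\le4/n .
\label{eq:grid}
\end{equation}

We next move the grid points to spikes. Let $\tau_j$ be the first spike after $x_j$, let $\kappa_j$ be the $n$th spike after $\tau_j$, and let $\tau_j'=\min(\tau_j,x_j+4\pi)$. Put
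\[
D_j'=F_{\tau_{j+1}'}-F_{\tau_j'},\qquad D_j=F_{\min(\tau_{j+1},\kappa_j)}-F_{\tau_j}.
\]
By optional stopping, $\sum\|D_j\|^2\le1$ and $\sum\|D_j'\|^2\le1$. Moreover, Eq.~(\ref{eq:grid}) gives
\[
\sum_j\|F_{x_{j+1}}-F_{x_j}-D_j'\|^2\le16/n .
\]
Intervals are close to $2\pi$ with high probability. So $D_j=D_j'$ outside an event of probability at most $q_\sigma\to0$, where $q_\sigma$ depends on neither $j$ nor $F$. The readout could be concentrated on such rare events, but Eq.~(\ref{eq:hyper}) and H\"older's inequality show that they carry little covariance:
\[
\sum_j\Gamma(D_j-D_j')\le q_\sigma^{(1-c)/(1+c)}\sum_j\|D_j-D_j'\|^2\le4q_\sigma^{(1-c)/(1+c)} .
\]
Finally, the value of the martingale at a spike depends only on the spikes up to that one. Hence $D_j$ is a time shift of a member of $\mathcal N_n$, and $\sum\Gamma(D_j)\le R_{\sigma,n}$. The triangle inequality for the seminorm $(\sum_j\Gamma(\cdot))^{1/2}$ on sequences now gives Eq.~(\ref{eq:localize}).

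\subsection{Separating the past from the new intervals}

A member of $\mathcal N_n$ may depend on the interval that straddles the origin, which mixes past and future noise. We remove this dependence at a small cost. Fix $n$ and $\epsilon>0$. For each $\sigma$ choose $F\in\mathcal N_n$ with $\|F\|=1$ and $\Gamma(F)\ge R_{\sigma,n}-\sigma$.

First we make $F$ bounded. Let $F^\flat=F\mathbf 1\{|F|\le K\}$, and replace $F$ by $F^\flat-\E[F^\flat\mid X^+]$. The $L^2$ norm does not increase, and the change has $L^{1+c}$ norm at most $2K^{-(1-c)/(1+c)}$. By Eq.~(\ref{eq:hyper}) we can fix $K$, independently of $\sigma$, so that $\Gamma^{1/2}$ changes by at most $\epsilon$.

From now on all readouts are uniformly bounded, so altering them on an event of probability $o(1)$ changes $\|\cdot\|$ and $\Gamma$ by $o(1)$. The intervals after $t_1$ are independent of $X^+$, and by Lemma \ref{lem:local} any fixed number of the $\eta_k$ is standard Gaussian up to $o(1)$ in total variation. We may therefore compute norms with the Gaussian law of the $\eta_k$. We may also center $F^\flat$ with its Gaussian mean in place of its true conditional mean.

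Next delay the readout by a time $2\pi m$, where $m$ is an integer with $[m(1-c)]^{-1/4}\le\epsilon$. The event $t_m\le2\pi m<t_{m+1}$ has probability tending to one, and it is determined by $X^+,\eta_1,\dots,\eta_m$. Multiplying by its indicator, we get a readout
\[
f(X^+,\eta_1,\dots,\eta_N),\qquad N=m+n,\quad |f|\le2K,
\]
whose Gaussian mean over the last $n$ variables is zero for every value of the others.

One of the first $m$ intervals must have little effect on the covariance. The argument is the counting bound for noise-damped influences used for Boolean functions \cite{odonnell}. For $1\le j\le m$, let $A_jf$ be the Gaussian average of $f$ over $\eta_j$, and put $V_j=f-A_jf$. Both have norm at most $1+o(1)$. Let $t_1$ refer to oscillator 1, and condition on $\mathcal F_{t_1}$ and on the increments of $W_C$ and $W_B$ after $t_1$. This determines the whole path $\theta_2$. By the strong Markov property and Lemma \ref{lem:local}(ii) with $a=0$, the conditional mean of $V_j(\theta_1)$ is $M_0V_j(X^+,\cdot)$, evaluated on the common noise after $t_1$, up to $o(1)$ in $L^2$. The Cauchy--Schwarz inequality and Eq.~(\ref{eq:mehler}) then give
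\[
\Gamma(V_j)^2\le\E\sum_{\nu:\,\nu_j>0}c^{|\nu|}\hat f_\nu(X^+)^2+o(1).
\]
A multi-index $\nu$ occurs for at most $|\nu|$ values of $j$, and $|\nu|c^{|\nu|}\le1/(1-c)$. Summing over $j$, we find some $j\le m$ with $\Gamma(V_j)^{1/2}\le\epsilon+o(1)$.

We replace $f$ by $A_jf$. This depends only on the spikes up to $t_j$ and on $\eta_{j+1},\dots,\eta_N$, and it still has Gaussian mean zero in these last variables. With probability tending to one there are exactly $j$ spikes in $(0,2\pi j]$. Multiply by the indicator of that event and move the origin to $2\pi j$. After adding unused variables, we have a readout
\begin{equation}
F=f_X(\eta_1,\dots,\eta_N),\qquad f_X\in\mathbb G,\qquad \|f_X\|_\infty\le2K,\qquad \E|f_X|^2\le1+o(1),
\label{eq:separated}
\end{equation}
which satisfies
\begin{equation}
R_{\sigma,n}^{1/2}\le\Gamma(F)^{1/2}+2\epsilon+o(1).
\label{eq:cost}
\end{equation}
The function $f_X$ depends on the past $X$ and on $\sigma$, but $K$ and $N$ are fixed.

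\subsection{Closing the bound}

Given $\mathcal F_0$ and the common noise after time zero, the futures of the two oscillators are independent. Apply Lemma \ref{lem:local}(ii) to each of them, and use the continuity of $M_a$ to replace $2\pi-\theta_i(0)$ by $a_i$. For the readout in Eq.~(\ref{eq:separated}) this gives
\begin{equation}
\Gamma(F)=\E\langle M_{a_1}f_{X_1},M_{a_2}f_{X_2}\rangle+o(1)=\Gamma(M_af_X)+o(1).
\label{eq:factor}
\end{equation}
Since $a$ is a function of $X$, the quantity $M_af_X$ is again a readout, now with values in $\mathbb W$.

We extract the part of $f_X$ that depends only on the phase by taking a weak limit, in the manner of concentration-compactness \cite{lions}. The functionals $u\mapsto\E\langle f_X,u(a)\rangle$ are uniformly bounded on the separable space of continuous maps $u:[0,2\pi]\to\mathbb G$. Every sequence $\sigma\to0$ thus has a subsequence along which they converge. Because $a$ is asymptotically uniform, the limit is at most $\|u\|$ in size. Along this subsequence, then,
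\begin{equation}
\E\langle f_X,u(a)\rangle\longrightarrow\frac1{2\pi}\int_0^{2\pi}\langle\bar f(a),u(a)\rangle\,da
\label{eq:weak}
\end{equation}
for some $\bar f$ with $\|\bar f\|\le1$ and all continuous $u$.

Fix a continuous $u$ with $\|u-\bar f\|\le\epsilon$, and put $g=f_X-u(a)$. Expanding the square and using Eq.~(\ref{eq:weak}), we find
\begin{equation}
\limsup\E|g|^2\le1-\|\bar f\|^2+\epsilon^2 .
\label{eq:rest}
\end{equation}
Now write
\[
\Gamma(M_af_X)=\big[2\Gamma(M_af_X,M_au(a))-\Gamma(M_au(a))\big]+\Gamma(M_ag).
\]
In the bracket, condition on $X_1$ and apply Eq.~(\ref{eq:blind}) with $v(a)=M_au(a)$. Then apply Eq.~(\ref{eq:weak}) to the continuous function $a\mapsto M_a^*\int P(a-a')v(a')\,da'$. The bracket converges to $2\Lambda(\bar f,u)-\Lambda(u,u)$, and the two inequalities of Lemma \ref{lem:gauss} give
\begin{equation}
2\Lambda(\bar f,u)-\Lambda(u,u)\le\Lambda(\bar f,\bar f)\le C^*\|\bar f\|^2 .
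\label{eq:bracket}
\end{equation}

For the remaining term, Eqs.~(\ref{eq:vector}) and (\ref{eq:mehler}) give
\begin{equation}
\Gamma(M_ag)\le|\E M_ag|^2+cR_\sigma\,\E|g|^2 .
\label{eq:remainder}
\end{equation}
As $\xi$ ranges over the unit ball of $\mathbb W$, the functions $a\mapsto M_a^*\xi$ form a precompact family, by the Arzel\`a--Ascoli theorem. So $\E\langle g,M_a^*\xi\rangle$ converges, uniformly in $\xi$, to $\frac1{2\pi}\int\langle\bar f-u,M_a^*\xi\rangle\,da$. Hence $\limsup|\E M_ag|\le\epsilon$. Combining Eqs.~(\ref{eq:factor})--(\ref{eq:remainder}), we obtain
\[
\limsup\Gamma(F)\le C^*\|\bar f\|^2+cR\,(1-\|\bar f\|^2)+2\epsilon^2\le\max(C^*,cR)+2\epsilon^2 .
\]
The last bound does not depend on the subsequence, so it holds as $\sigma\to0$. Insert it into Eq.~(\ref{eq:cost}) and let $\epsilon\to0$. Then let $n\to\infty$ in Eq.~(\ref{eq:localize}). This proves Eq.~(\ref{eq:goal}), and with it Theorem \ref{thm}. \epf

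%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Type I and type II oscillators}
\label{sec:types}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

The search over all readouts has become a search over one frequency, which we now carry out. In our units the firing frequency is $\omega=1$.

\subsection{Type I}

If $\Delta$ does not change sign, then $\gamma\ge0$, and Eq.~(\ref{eq:C}) gives $C(\omega)<C(0)$ for every $\omega\ne0$. Together with Eq.~(\ref{eq:long}), this proves the following.

\begin{corollary}
If $\Delta$ does not change sign, then for every $0<c<1$ the long-window spike count is an optimal readout in the weak-noise limit:
\[
\lim_{\sigma\to0}R_\sigma=\lim_{\sigma\to0}\lim_{T\to\infty}\rho_\sigma(T).
\]
\end{corollary}

For $\Delta\propto1-\cos\theta$ we have $h=(2+\cos\phi)/3$. Then $P$ is a Poisson kernel, with $P_n=r_{\rm I}^{|n|}$, where $r_{\rm I}\in(0,1)$ solves $r_{\rm I}+1/r_{\rm I}=6/c-4$. Hence
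\begin{equation}
C_{\rm I}^*=\frac c3(2+r_{\rm I})=1-\sqrt{(1-c)(1-c/3)} .
\label{eq:typeI}
\end{equation}
This is the count correlation computed in \cite{AE}. Theorem \ref{thm} shows that it is also the weak-noise ceiling for every other statistic of the two trains.

\subsection{Type II}

For $\Delta\propto-\sin\theta$ we have $h=\cos\phi$, and
\[
P_n=r^{|n|},\qquad r=\frac{1-\sqrt{1-c^2}}c,\qquad p(\omega)=\frac{2\sin^2\pi\omega}{\pi^2(1-\omega^2)^2}.
\]
Note that $r+1/r=2/c$. By Eqs.~(\ref{eq:integers})--(\ref{eq:long}), the long-window count has limiting correlation $C(0)=cr$, and counts over less than one period have limiting correlation at most $C(1)=r$. Neither is optimal.

\begin{corollary}
For $\Delta\propto-\sin\theta$ and every $0<c<1$, each maximizer of $C$ satisfies $0<|\omega|<1$, and the maximum $C^*_{\rm II}$ obeys
\begin{equation}
r<C_{\rm II}^*<\frac c3(2+r^2)<C_{\rm I}^* .
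\label{eq:compare}
\end{equation}
\end{corollary}

\pf The derivative of $p$ vanishes at all integers except $\pm1$, where $p'(\pm1)=\mp1/2$. So Eq.~(\ref{eq:Cseries}) gives $C'(1)=-c(1-r^2)/2<0$, and therefore $C_{\rm II}^*>C(1)=r>C(0)$.

Since $C$ is even, take $\omega\ge0$. We have $1-r^{|n|}\ge1-r$ for $n\ne0$. Keeping the exact value for $n=-2$ gives
\begin{equation}
1-\frac{C(\omega)}c=\sum_n(1-r^{|n|})\,p(\omega+n)\ge(1-r)\beta,\qquad \beta=1-p(\omega)+r\,p(\omega-2).
\label{eq:beta}
\end{equation}
For $\omega\ge1$ the formula for $p$ shows that $p(\omega)\le p(\omega-2)$, and so $p(\omega)\le1/2$. Then $\beta\ge(1+r)/2$ and $C(\omega)\le c(1+r^2)/2=r$. This places the maximizers.

For $\omega=1-x$ with $0<x<1$, put $S=\sin(\pi x)/(\pi x)$. Then $p(\omega)=2S^2/(2-x)^2$ and $p(\omega-2)=2S^2/(2+x)^2$. Euler's product gives $0\le S\le(1-x^2)(1-x^2/4)$, whence
\begin{align*}
p(\omega)&\le\tfrac12\big[(1-x^2)(1+x/2)\big]^2\le\tfrac12\big(\tfrac{17}{16}\big)^2<\tfrac23,\\
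p(\omega)-p(\omega-2)&=\frac{16xS^2}{(4-x^2)^2}\le x(1-x^2)^2\le\frac{16}{25\sqrt5}<\tfrac13 .
\end{align*}
It follows that
\[
\beta=(1-r)[1-p(\omega)]+r[1-p(\omega)+p(\omega-2)]>(1+r)/3,
\]
and Eq.~(\ref{eq:beta}) yields $C(\omega)<c(2+r^2)/3$. Lastly, $r^2+r^{-2}=4/c^2-2$ exceeds $6/c-4$ when $0<c<1$. So $r^2<r_{\rm I}$, and Eq.~(\ref{eq:typeI}) gives the final inequality. \epf

\subsection{Intermediate shapes}

As $c\to0$, $P$ tends uniformly to $1/2\pi$, and so $C/c$ tends uniformly to $p$. For the sinusoid, numerical evaluation puts the peak of $p$ at $\omega\approx0.84$, with height about $0.54$. The corresponding height for $1-\cos\theta$ is $2/3$. Between these shapes lies the family $\Delta\propto\sin\alpha-\sin(\theta+\alpha)$ used in \cite{AE}. At weak input correlation, counting remains optimal well into the range where this PRC has a negative lobe.

\begin{corollary}
For this family, with $0<\alpha\le\pi/2$, we have $\lim_{c\to0}C^*/C(0)=1$ if and only if $\cot^2\alpha\le\pi^2/3-2$. The threshold is $\alpha\approx0.23\pi$.
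\end{corollary}

\pf The limit equals $\max p/p(0)$, and direct integration gives
\[
\frac{p(\omega)}{p(0)}=(1+\omega^2\cot^2\alpha)\Big(\frac{\sin\pi\omega}{\pi\omega(1-\omega^2)}\Big)^2
=(1+\omega^2\cot^2\alpha)\prod_{k\ge2}\Big(1-\frac{\omega^2}{k^2}\Big)^2 .
\]
Put $\ell=\cot^2\alpha-(\pi^2/3-2)$. Near zero the ratio is $1+\ell\omega^2+O(\omega^4)$, which exceeds one if $\ell>0$. Suppose instead that $\ell\le0$. For $|\omega|\le2$ the product form shows that the ratio is at most $e^{\ell\omega^2}\le1$. For $|\omega|\ge2$ it is at most $(1/4+\cot^2\alpha)/(9\pi^2)<1$. \epf

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section*{Discussion}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

For two identical phase oscillators under weak white noise, we have found the largest correlation that can be read from their spike trains. It is the peak of the coherence in Eq.~(\ref{eq:C}), which is determined by the PRC and the input correlation. The result is not a consequence of linear response, since it holds for every $0<c<1$ and $C$ is nonlinear in $c$. The oscillators encode their common input nonlinearly, yet nothing is gained in the limit by reading them nonlinearly. One reason is that neither cell can tell from its own spikes when the two are in step.

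The theorem also clarifies the reversal reported in \cite{barreiro,AE}. Long windows sample the coherence at zero frequency, and windows shorter than a period sample it at multiples of the firing frequency. A PRC of one sign has its peak at zero, so a rate readout already achieves the maximal correlation. The sinusoid has its peak between zero and the firing frequency, where neither kind of window looks. When the two standard models are each read optimally, Eq.~(\ref{eq:compare}) shows that type I transfers more at every input correlation $0<c<1$. Type II comes out ahead only when the readout is restricted.

Our results concern the limit $\sigma\to0$ at fixed $c$ in the phase model. We have not obtained a rate of convergence, and we do not claim that linear filters are exactly optimal at positive noise. The proof uses the renewal property of each train and the symmetry between the two cells. Colored noise or adaptation would remove the first, and unequal PRCs would remove the second. It would be interesting to know whether in such cases one spike train can reveal the phase difference, and whether a nonlinear readout can then do strictly better than every filter.

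\end{document}
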